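\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\tn}[1]{|\kern-1pt|\kern-1pt|#1|\kern-1pt|\kern-1pt|}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Eh}{\mathcal{E}_h}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\RM}{\mathcal{R}}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title[Multigrid for CR elasticity with arbitrary jumps]
{A multigrid preconditioner of nearly linear cost for Crouzeix-Raviart
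discretization of compressible elasticity with arbitrary jumps on
quasi-uniform meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We construct a multigrid $W$-cycle preconditioner for the Crouzeix-Raviart
discretization of linear elasticity in two and three dimensions, stabilized by
a jump penalty with harmonic weights. The mesh is quasi-uniform, and the ratio
$\lambda/\mu$ of the Lam\'e coefficients is bounded. The shear modulus $\mu$
may take an unrelated value on each of the $N$ elements, and the domain may
have any shape. We prove that the condition number is $O(\log^3N)$, and that
the preconditioner can be built, by a randomized algorithm, and applied in
$N\log^{O(1)}N$ operations. In exact arithmetic the system is therefore solved
in nearly linear time, independently of the size, number and geometry of the
jumps. The coarse problems penalize relative rotations more and more strongly.
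This turns them locally into scalar graph Laplacians, whose Schur complements
can be sparsified. The same complexity follows for a weighted interior penalty
method, for conforming linear elements when $\mu$ is quasi-monotone around each
mesh vertex, and for well-shaped, stiffly connected trusses with locally
comparable bar stiffnesses.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

We study the fast solution of the linear systems produced by the piecewise
linear nonconforming Crouzeix-Raviart (CR) discretization of linear elasticity
with jump coefficients:
\begin{equation}\label{eqn:model}
-\dv\sigma(u)=f \mbox{ in }\Omega,\qquad u=0\mbox{ on }\Gamma_D,\qquad
\sigma(u)n=0\mbox{ on }\partial\Omega\setminus\Gamma_D .
\end{equation}
Here $\sigma(u)=2\mu\,\eps(u)+\lambda(\dv u)I$, and $\eps(u)$ is the symmetric
gradient. The polyhedral domain $\Omega\subset\RE^d$ ($d=2,3$) carries a
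quasi-uniform simplicial mesh with $N$ elements. On each element $T$ the Lam\'e
coefficients are constants satisfying
\begin{equation}\label{eqn:lame}
\mu_T>0,\qquad 0\le\lambda_T\le\Lambda\mu_T .
\end{equation}
No relation between the values on different elements is assumed, and $\Omega$
may have any number of holes and thin parts. Our main result,
Theorem~\ref{thm:main}, gives a preconditioner for the stabilized CR system
\eqref{eqn:cr} with condition number $O((1+\Lambda)\log^3N)$. It is built by a
randomized algorithm, and both its construction and its application take
$N\log^{O(1)}N$ arithmetic operations. For bounded $\Lambda$, the system is
thus solved in nearly linear time for every distribution of the coefficient.

Such coefficients describe composites, porous solids and the designs generated
by topology optimization. They are difficult because every stiff cluster of
elements can translate and rotate at little cost, and every slender cluster can
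also bend. The number of these low energy modes may be proportional to $N$. The
constant in the weighted Korn inequality is unbounded, so one cannot
precondition each displacement component by a diffusion problem.

Much more is known about the scalar equation $-\dv(\kappa\nabla u)=f$. If the
coarsest mesh resolves $\kappa$, standard multilevel preconditioners leave at
most one small eigenvalue per floating subdomain, and the rest of the spectrum
has condition number $O(\log^2N)$. This was shown by Xu and Zhu \cite{XuZhu}
for conforming elements, and for CR elements by Ayuso de Dios, Holst, Zhu and
Zikatanov \cite{AHZZ} and by Zhu \cite{Zhu}. For arbitrary $\kappa$, Boman,
Hendrickson and Vavasis \cite{BHV} showed that the stiffness matrix is
spectrally equivalent to a graph Laplacian. The nearly linear time solver of
Spielman and Teng \cite{ST} then applies.

To our knowledge, the last result has had no counterpart for elasticity.
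Spectral coarse spaces \cite{GenEO} give condition numbers independent of the
jumps, but no nearly linear bound on the total work. Nested dissection
\cite{George} takes $O(N^{3(d-1)/d})$ operations, or $O(N^{\omega(d-1)/d})$
with a matrix multiplication algorithm of exponent $\omega>2$. Combinatorial
preconditioners have been studied for the closely related stiffness matrices of
well-shaped, stiffly connected trusses whose bars all have comparable
stiffness. Building on \cite{ShT}, Daitch and Spielman \cite{DS} obtained the
cost $N^{5/4}\log^{O(1)}N$ in two dimensions. Kyng, Peng, Schwieterman and
Zhang \cite{KPSZ} obtained $O(k^{1/3}N^{5/3})$ in three dimensions, for unions
of $k$ convex pieces of bounded aspect ratio. Kyng and Zhang \cite{KZ} found an
obstruction: a nearly linear time solver for all two-dimensional trusses would
give one for general sparse systems with polynomially bounded entries and
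condition number.

Our starting point is a difference between CR and conforming elements reported
by Zhu \cite{Zhu}. When two subdomains with a large coefficient touch at a
point, the two-dimensional CR system preconditioned with conforming coarse
spaces has a very small eigenvalue that is absent in the conforming case. The
reason is that CR elements are coupled through faces only, a property also used
by Sarkis \cite{Sarkis}. In elasticity this property is an advantage. A common
vertex of two stiff conforming elements is a hinge, and hinges are what trusses
are assembled with. A common face controls all relative rigid motions at once.
The CR system therefore reduces to a graph problem with one rigid motion per
element, in which a face $e$ penalizes the difference $p$ of two rigid motions
by a multiple of
\[
|p(x_e)|^2+s^2|\nabla p|^2,\qquad s=h .
\]
Here $x_e$ is the barycenter of $e$ and $h$ is the mesh size.

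This is not a graph Laplacian, because the norm depends on $x_e$. The main idea
of the paper is to coarsen by increasing $s$. Inside a cube that is small
compared with $s$, all the points $x_e$ can be replaced by the center. The
problem in that cube then splits into scalar Laplacians, and its interior can
be eliminated approximately without losing sparsity. Doubling $s$ changes the
energy by a factor of at most $4$, which costs two Chebyshev steps. It also
doubles the size of the cubes, which halves the number of unknowns on their
boundaries. The two effects balance exactly.

We use the approximate Gaussian elimination of \cite{KS,DKPRS} (see also
\cite{LPS}), the polynomial stabilization of Axelsson and Vassilevski
\cite{AV}, and the fictitious space method \cite{Nep,Xu}. Sparsification inside
the pieces of a separator decomposition is known for scalar Laplacians
\cite{KM,Dong}. Graph energies with rigid motions as unknowns have been used in
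algebraic multigrid by Kogler and Sch\"oberl \cite{KoS}. What is new here is
the hierarchy of progressively stiffened problems, which makes the scalar tools
applicable to elasticity.

Section~\ref{sec:pre} introduces the discretization and reduces it to the graph
problem. Section~\ref{sec:mg} defines the $W$-cycle and bounds its condition
number and cost. Section~\ref{sec:other} treats discontinuous Galerkin methods,
conforming elements and trusses. In particular, it makes the above bounds of
\cite{DS,KPSZ} nearly linear.

We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on the
quasi-uniformity constant $\varrho$ and the penalty parameter $\gamma$
introduced below. We write $x\simeq y$ if $x\lesssim y\lesssim x$, and $\Ot(x)$
for a quantity that is $\lesssim x\log^cN$ with an absolute constant $c$. Costs
are numbers of exact arithmetic operations.

\section{Preliminaries}
\label{sec:pre}
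This section fixes the discrete problem, relates it to a problem for
elementwise rigid motions, and states the result on graph Laplacians that we
need.

\subsection*{Finite Element Spaces}
Let $\Th$ be a conforming simplicial mesh of $\Omega$ with $N\ge2$ elements.
Each element has diameter at most $h$ and contains a ball of radius
$h/\varrho$. The word \emph{face} means edge when $d=2$. A \emph{chain} is a
sequence of elements in which consecutive members share a face, and we assume
that any two elements are joined by a chain. The set $\Gamma_D$ is a nonempty
union of closed boundary faces; see Remark~\ref{rem:free} for
$\Gamma_D=\emptyset$.

Let $\Eh$ consist of the interior faces and the faces in $\Gamma_D$. On an
interior face $e=T\cap T'$ we set
\[
\jump{v}=v|_T-v|_{T'},\qquad \mu_e=\frac{2\mu_T\mu_{T'}}{\mu_T+\mu_{T'}} .
\]
On a face $e\subset T\cap\Gamma_D$ we set $\jump{v}=v|_T$ and $\mu_e=\mu_T$. In
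both cases
\begin{equation}\label{eqn:mue}
\min_{T\supset e}\mu_T\le\mu_e\le2\min_{T\supset e}\mu_T .
\end{equation}
Let $W_h$ be the space of discontinuous, piecewise affine vector fields, and
let
\[
V_h^{CR}=\{v\in W_h:\ \jump{v}(x_e)=0\mbox{ for all }e\in\Eh\}.
\]
For a fixed $\gamma>0$, define on $W_h$ the form
\[
a_h(v,w)=\sum_{T\in\Th}\int_T\sigma(v):\eps(w)
+\gamma\sum_{e\in\Eh}\frac{\mu_e}{h}\int_e\jump{v}\cdot\jump{w}.
\]
The discrete problem is
\begin{equation}\label{eqn:cr}
\mbox{find }u\in V_h^{CR}:\qquad a_h(u,w)=(f,w)\quad\mbox{for all }w\in V_h^{CR}.
\end{equation}
This is the stabilized CR method of Hansbo and Larson \cite{HL}, with the
harmonic weights that are customary for jump coefficients \cite{Dryja,AHZZ}.

A dilation of $\Omega$ multiplies $a_h$ by a constant, so \emph{from now on
$h=1$}. We use the norm
\[
\tn{v}^2=\sum_{T\in\Th}\mu_T\|\eps(v)\|_{0,T}^2
+\sum_{e\in\Eh}\mu_e\|\jump{v}\|_{0,e}^2 .
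\]
By \eqref{eqn:lame}, \eqref{eqn:mue} and the inverse inequalities, every
$v\in W_h$ satisfies
\begin{gather}
\tn{v}^2\lesssim a_h(v,v)\lesssim(1+\Lambda)\tn{v}^2,\label{eqn:equiv}\\
\tn{v}^2\lesssim\sum_{T\in\Th}\mu_T\|v\|_{0,T}^2 .\label{eqn:inverse}
\end{gather}
Forms and linear maps are identified with their matrices in fixed local bases.
The Euclidean product is $\langle\cdot,\cdot\rangle$, the norm $|\cdot|$ of a
matrix is the Frobenius norm, and $X\le Y$ means that $Y-X$ is positive
semidefinite.

\subsection*{PCG Convergence}
Let $A$ and $B$ be symmetric positive definite (SPD). Suppose that all
eigenvalues of $BA$ are at least $a$, and that at most $m$ of them exceed $b$,
where $0<a<b$. For $k\ge m$, the preconditioned conjugate gradient (PCG)
iterates satisfy
\begin{equation}\label{eqn:CG}
\|u-u_k\|_A\le2\left(\frac{\sqrt{b/a}-1}{\sqrt{b/a}+1}\right)^{k-m}\|u-u_0\|_A .
\end{equation}
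This is the usual estimate \cite{Axelsson}. One multiplies the Chebyshev
polynomial for $[a,b]$ by a factor $1-t/t_i$ for each eigenvalue $t_i>b$, and
these factors lie in $[0,1]$ on $[a,b]$. The ratio of the extreme eigenvalues
of $BA$ is denoted by $\mathcal K(BA)$.

\subsection*{An Interpolation Operator}
Define $\Pi^{CR}:W_h\to V_h^{CR}$ through its values at the face barycenters.
If $e\subset\Gamma_D$, the value at $x_e$ is zero. Otherwise it is $v|_T(x_e)$,
where $T$ is a fixed element with the largest $\mu_T$ among those containing
$e$. Clearly $\Pi^{CR}v=v$ for $v\in V_h^{CR}$. Since a face belongs to at most
two elements, this operator is stable for every coefficient.

\begin{lemma}\label{lm:interp}
For all $v\in W_h$ we have $\tn{\Pi^{CR}v}\lesssim\tn{v}$.
\end{lemma}
\begin{proof}
Let $w=v-\Pi^{CR}v$, and let $e$ be a face of $T$. If $w|_T(x_e)\ne0$, then
$e\in\Eh$, $\mu_T\le\mu_e$, and $w|_T(x_e)=\pm\jump{v}(x_e)$. An affine function
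is determined by its values at the face barycenters, and $\jump{v}(x_e)$ is the
mean of $\jump{v}$ over $e$. Hence \eqref{eqn:inverse} gives
\[
\tn{w}^2\lesssim\sum_T\mu_T\sum_{e\subset\partial T}\bigl|w|_T(x_e)\bigr|^2
\lesssim\sum_{e\in\Eh}\mu_e\|\jump{v}\|_{0,e}^2\le\tn{v}^2 .\qedhere
\]
\end{proof}

\subsection*{Elementwise Rigid Motions}
Let $\RM$ be the space of infinitesimal rigid motions $p(x)=t+Zx$, with
$t\in\RE^d$ and $Z$ skew-symmetric. They are regarded as functions on all of
$\RE^d$. Consider the multigraph with vertex set $\Th\cup\{o\}$ and edge set
$\Eh$. An interior face joins its two elements, and a face in $\Gamma_D$ joins
its element to the \emph{ground vertex} $o$. This graph is connected. For
$r=(r_T)\in\RM^{\Th}$ we always set $r_o=0$, and we define the SPD matrix
$A_{\RM}$ by
\begin{equation}\label{eqn:AR}
\langle A_{\RM}r,r\rangle=\sum_{e=\{i,j\}\in\Eh}\mu_e
\Bigl(|(r_i-r_j)(x_e)|^2+|\nabla(r_i-r_j)|^2\Bigr).
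\end{equation}

Let $x_T$ be the barycenter of $T$. Every $v\in W_h$ can be written as
\begin{equation}\label{eqn:split}
v|_T(x)=r_T(x)+\eps(v|_T)(x-x_T),\qquad r_T\in\RM ,
\end{equation}
and $v\mapsto(\eps(v),r)$ is an elementwise change of basis in $W_h$.

\begin{lemma}\label{lm:split}
With the splitting \eqref{eqn:split}, every $v\in W_h$ satisfies
\[
\tn{v}^2\simeq\sum_T\mu_T\|\eps(v)\|_{0,T}^2+\langle A_{\RM}r,r\rangle .
\]
\end{lemma}
\begin{proof}
By \eqref{eqn:mue} and \eqref{eqn:split},
$\sum_e\mu_e\|\jump{v-r}\|_{0,e}^2\lesssim\sum_T\mu_T\|\eps(v)\|_{0,T}^2$. We
may therefore replace $\jump{v}$ by $\jump{r}$ in the definition of $\tn{v}$,
at the price of constant factors. It remains to show that
\begin{equation}\label{eqn:face}
\|p\|_{0,e}^2\simeq|p(x_e)|^2+|\nabla p|^2\qquad\mbox{for }p\in\RM .
\end{equation}
Let $Z=\nabla p$, let $t_1,\dots,t_{d-1}$ be orthonormal tangent vectors of
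$e$, and let $n$ be its unit normal. Shape regularity gives
\[
\|p\|_{0,e}^2=|e|\,|p(x_e)|^2+\int_e|Z(x-x_e)|^2
\simeq|p(x_e)|^2+\sum_i|Zt_i|^2 .
\]
Since $n\cdot Zn=0$ and $t_i\cdot Zn=-n\cdot Zt_i$, we have
$|Zn|^2\le\sum_i|Zt_i|^2$. Thus $\sum_i|Zt_i|^2\simeq|Z|^2$, which proves
\eqref{eqn:face}.
\end{proof}

\subsection*{Approximate Elimination}
A \emph{Laplacian} is the matrix of a form $\sum_{e=\{i,j\}}w_e(y_i-y_j)^2$ in
scalar unknowns, where the sum runs over the edges of a multigraph and the
weights $w_e$ are positive. The following approximate partial Cholesky
factorization is due to Durfee, Kyng, Peebles, Rao and Sachdeva \cite{DKPRS},
who extend the method of Kyng and Sachdeva \cite{KS}.

\begin{lemma}\label{lm:chol}
Let $H$ be the Laplacian of a connected multigraph with $n$ vertices and $m$
edges. Let the vertices be partitioned into sets $F$ and $C\ne\emptyset$, and
let $0<\delta,\theta\le1/2$. There is a randomized algorithm which, with
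probability at least $1-\theta$, takes
$(m+n\delta^{-2})\log^{O(1)}(n/\theta)$ operations and returns
\begin{enumerate}
\item a Laplacian $S$ on $C$ with $O(\#C\,\delta^{-2}\log(n/\theta))$ edges,
\item a positive diagonal matrix $D$ indexed by $F$, and
\item an $F\times(F\cup C)$ matrix $U$ whose $F\times F$ block is invertible
and, in a known ordering of $F$, triangular,
\end{enumerate}
such that
\[
\exp(-\delta)H\le U^tDU+S\le\exp(\delta)H .
\]
The number of nonzero entries of $U$ obeys the same bound as the number of
operations.
\end{lemma}

For $F=\emptyset$ this is spectral sparsification \cite{SS}. By treating the
components separately, we may apply the lemma to a disconnected graph, provided
that every component meets $C$.

\section{A Multigrid Preconditioner}
\label{sec:mg}
We first construct a preconditioner for $A_{\RM}$. No coarse meshes are needed.
The levels are given by dyadic cubes, and they are numbered from fine to
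coarse.

Let $L$ be the smallest positive integer with $2^L>2dN(L+1)$. Then $L\ge2$ and
$L\simeq\log N$. For a shift $\xi\in[0,2^L)^d$ and $l=0,\dots,L$, let
\[
\cQ_l=\bigl\{\xi+2^l(k+[0,1)^d):\ k\in\mathbb Z^d\bigr\}.
\]
The \emph{children} of $Q\in\cQ_l$ are the $2^d$ cubes of $\cQ_{l-1}$ that it
contains. To an element $T$ we attach the nonempty set
$X_T=\{x_e:\ e\in\Eh,\ e\subset\partial T\}$, of diameter at most $1$. The
unknowns on level $l$ are rigid motions indexed by the sets
\[
I_0=\Th,\qquad
I_l=\{T\in\Th:\ X_T\mbox{ meets at least two cubes of }\cQ_l\}\quad(l\ge1).
\]
These sets decrease with $l$. Let $n_l=\#I_l$.

\begin{lemma}\label{lm:shift}
If $\xi$ is uniformly distributed, then with probability at least $1/2$
\begin{equation}\label{eqn:sizes}
\sum_{l=0}^L2^ln_l\le2dN(L+1).
\end{equation}
This inequality implies $n_L=0$.
\end{lemma}
\begin{proof}
For $l\ge1$, the grid planes of $\cQ_l$ normal to a given axis separate $X_T$
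with probability at most $2^{-l}$. So $2^ln_l$ has expectation at most $dN$,
which is also true for $l=0$. Markov's inequality gives \eqref{eqn:sizes}. The
last statement follows from the choice of $L$.
\end{proof}

For $Q\in\cQ_l$ we define
\[
I_Q=\{T\in I_l:\ X_T\cap Q\ne\emptyset\},\qquad
F_Q=\{T\in I_{l-1}:\ X_T\subset Q\}\quad(l\ge1).
\]
On each level an element belongs to at most $2^d$ of the sets $I_Q$. For
$l\ge1$, the sets $F_Q$ with $Q\in\cQ_l$ partition $I_{l-1}\setminus I_l$, and
\begin{equation}\label{eqn:children}
\bigcup_{Q'\text{ child of }Q}I_{Q'}=F_Q\cup I_Q,\qquad F_Q\cap I_Q=\emptyset .
\end{equation}

Each cube $Q\in\cQ_l$, with center $x_Q$, carries its own norm on $\RM$:
\begin{equation}\label{eqn:normQ}
\|p\|_Q^2=|p(x_Q)|^2+(2^lL)^2|\nabla p|^2 .
\end{equation}
Let $M_Q$ be its Gram matrix in a fixed basis of $\RM$. The length $2^lL$
exceeds the side of the cube by the factor $L$. This makes the effect of moving
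the center small enough to be accumulated over all levels.

\begin{lemma}\label{lm:norms}
Let $p\in\RM$. If $x\in Q\in\cQ_0$, then
\begin{equation}\label{eqn:level0}
\frac1{3L^2}\|p\|_Q^2\le|p(x)|^2+|\nabla p|^2\le3\|p\|_Q^2 .
\end{equation}
If $Q'$ is a child of $Q\in\cQ_l$, then
\begin{equation}\label{eqn:child}
\tfrac14\exp(-2/L)\|p\|_Q^2\le\|p\|_{Q'}^2\le\exp(2/L)\|p\|_Q^2 .
\end{equation}
\end{lemma}
\begin{proof}
In the first case $|x-x_Q|\le1$, so $|p(x)-p(x_Q)|\le|\nabla p|$. Each of
$|p(x)|^2$ and $|p(x_Q)|^2$ is thus at most twice the other plus
$2|\nabla p|^2$, and \eqref{eqn:level0} follows.

In the second case, let $\|p\|_*^2=|p(x_Q)|^2+(2^{l-1}L)^2|\nabla p|^2$. Then
\[
\tfrac14\|p\|_Q^2\le\|p\|_*^2\le\|p\|_Q^2 .
\]
Since $|x_Q-x_{Q'}|=\sqrt d\,2^{l-2}\le2^{l-1}$, the triangle inequality gives
\[
\bigl|\|p\|_*-\|p\|_{Q'}\bigr|\le|p(x_Q)-p(x_{Q'})|\le2^{l-1}|\nabla p|
\le L^{-1}\min\{\|p\|_*,\|p\|_{Q'}\}.
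\]
The two norms therefore differ by a factor of at most $1+1/L\le\exp(1/L)$. This
proves \eqref{eqn:child}.
\end{proof}

The setup phase works with scalar Laplacians only.

\begin{algorithm}[Setup]\label{alg:setup}
\mbox{}
\begin{enumerate}
\item Draw shifts $\xi$ until \eqref{eqn:sizes} holds.
\item For $Q\in\cQ_0$, let $S_Q$ be the Laplacian on $I_Q\cup\{o\}$ formed by
the edges $e\in\Eh$ with $x_e\in Q$, with the weights $\mu_e$.
\item For $l=1,\dots,L$ and $Q\in\cQ_l$, let $H_Q$ be the sum of the $S_{Q'}$
over the children $Q'$ of $Q$. By \eqref{eqn:children}, it is a Laplacian on
$F_Q\cup I_Q\cup\{o\}$. Apply Lemma~\ref{lm:chol} to $H_Q$ with $F=F_Q$,
$C=I_Q\cup\{o\}$ and $\delta=1/L$. Call the results $S_Q$, $D_Q$ and $U_Q$.
\end{enumerate}
A cube whose graph has no vertex other than $o$ is skipped, with $S_Q=0$.
\end{algorithm}

Until we estimate the probability of failure in Theorem~\ref{thm:wcycle}, we
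assume that all calls to Lemma~\ref{lm:chol} succeed.

Let $H$ be a positive semidefinite matrix indexed by a subset of
$\Th\cup\{o\}$. The Kronecker product $H\otimes M_Q$ is understood as the
matrix of the form $\sum_{i,j}H_{ij}\langle M_Qr_i,r_j\rangle$, with $r_o=0$.
It is monotone in each factor, because a Kronecker product of positive
semidefinite matrices is positive semidefinite. The operator on level $l$ is
\[
A_l=\sum_{Q\in\cQ_l}S_Q\otimes M_Q\qquad\mbox{on }\RM^{I_l}.
\]
Applying \eqref{eqn:level0} to each term of \eqref{eqn:AR}, we find
\begin{equation}\label{eqn:A0}
\frac1{3L^2}A_0\le A_{\RM}\le3A_0 .
\end{equation}

For $l\ge1$ we define a change of variables $G_l$ on $\RM^{I_{l-1}}$ and a
block diagonal SPD matrix $D_l$ by
\[
G_lr=\bigl((U_Qr)_{Q\in\cQ_l},\ r|_{I_l}\bigr),\qquad
D_l=\bigoplus_{Q\in\cQ_l}D_Q\otimes M_Q .
\]
Here $U_Qr\in\RM^{F_Q}$ has the components $\sum_j(U_Q)_{ij}r_j$. It involves
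only the unknowns in $F_Q\cup I_Q$. Hence $G_l$ is invertible, and it is
triangular in a known ordering. Finally, let
\[
\eta=\exp(3/L),\qquad
\widetilde A_{l-1}=G_l^t\begin{pmatrix}D_l&0\\0&A_l\end{pmatrix}G_l .
\]

\begin{lemma}\label{lm:two}
For $l=1,\dots,L$ and $Q\in\cQ_l$, every component of the graph of $H_Q$ meets
$I_Q\cup\{o\}$, so Algorithm~\ref{alg:setup} is well defined. The matrices
$A_l$ are SPD, and
\begin{equation}\label{eqn:two}
\frac1{4\eta}\widetilde A_{l-1}\le A_{l-1}\le\eta\,\widetilde A_{l-1}.
\end{equation}
\end{lemma}
\begin{proof}
The matrix $A_0$ is SPD by \eqref{eqn:A0}. Assume that $A_{l-1}$ is SPD, and
suppose that a component of the graph of $H_Q$ is contained in $F_Q$. Let $r$
equal a fixed nonzero rigid motion on this component and vanish elsewhere. An
element of $F_Q$ can belong to $I_{Q'}$, with $Q'\in\cQ_{l-1}$, only if $Q'$ is
a child of $Q$. So $r$ takes equal values at the two ends of every edge on
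level $l-1$. Then $\langle A_{l-1}r,r\rangle=0$, a contradiction.

Step (3) can therefore be carried out on level $l$. By the definitions,
\[
\widetilde A_{l-1}=\sum_{Q\in\cQ_l}(U_Q^tD_QU_Q+S_Q)\otimes M_Q .
\]
We compare both $\widetilde A_{l-1}$ and $A_{l-1}$ with
\[
\widehat A=\sum_{Q\in\cQ_l}H_Q\otimes M_Q
=\sum_{Q\in\cQ_l}\ \sum_{Q'\text{ child of }Q}S_{Q'}\otimes M_Q .
\]
Lemma~\ref{lm:chol} and monotonicity in the first factor give
\[
\exp(-1/L)\widehat A\le\widetilde A_{l-1}\le\exp(1/L)\widehat A .
\]
The estimate \eqref{eqn:child} and monotonicity in the second factor give
\[
\tfrac14\exp(-2/L)\widehat A\le A_{l-1}\le\exp(2/L)\widehat A .
\]
Together these prove \eqref{eqn:two}. In particular $\widetilde A_{l-1}$ is
SPD. Since $G_l$ is invertible, so is $A_l$.
\end{proof}

We can now define the cycle. Its parameters are
\begin{equation}\label{eqn:alpha}
\alpha_L=1,\qquad\alpha_{l-1}=\frac{\alpha_l}{\eta^2(1+\alpha_l)^2}
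\quad(l=L,\dots,1),
\end{equation}
and they lie in $(0,1]$. Recall that level $L$ has no unknowns.

\begin{algorithm}[$W$-cycle]\label{alg:wcycle}
For $l=L,\dots,1$, the vector $B_{l-1}g$ is computed as follows.
\begin{enumerate}
\item Restriction: $(g_F,g_C)=G_l^{-t}g$.
\item Local solves: $y_F=D_l^{-1}g_F$.
\item Coarse correction, omitted if $n_l=0$:
\[
w_1=B_lg_C,\qquad w_2=B_lA_lw_1,\qquad
y_C=\frac{4\bigl((1+\alpha_l)w_1-w_2\bigr)}{(1+\alpha_l)^2}.
\]
\item Prolongation: $B_{l-1}g=\eta^{-1}G_l^{-1}(y_F,y_C)$.
\end{enumerate}
\end{algorithm}

Step (3) is the Chebyshev stabilization of degree two from \cite{AV}. It is
normally used when the two-level condition number is below $4$. In
\eqref{eqn:two} that number is $4\eta^2=4+O(1/L)$. The next theorem shows that
this borderline case loses only a factor $L$.

\begin{theorem}\label{thm:wcycle}
With probability at least $1-1/N$, the following holds.
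Algorithm~\ref{alg:setup} takes $\Ot(N)$ operations, one application of $B_0$
takes $\Ot(N)$ operations, $B_0$ is SPD, and
\begin{equation}\label{eqn:B0}
\tfrac13A_{\RM}\le B_0^{-1}\le3\exp(6)\,L^2(1+3L)\,A_{\RM}.
\end{equation}
\end{theorem}
\begin{proof}
We begin with the spectral bound. We show by downward induction that $B_l$ is
symmetric and
\begin{equation}\label{eqn:ind}
\alpha_lA_l^{-1}\le B_l\le A_l^{-1}.
\end{equation}
There is nothing to prove for $l=L$. Assume the claim on level $l$. Step (3)
computes $y_C=C_lg_C$, where $C_l$ is symmetric and
\[
C_lA_l=\phi(B_lA_l),\qquad\phi(t)=\frac{4t(1+\alpha_l-t)}{(1+\alpha_l)^2}.
\]
The polynomial $\phi$ maps $[\alpha_l,1]$ onto $[\beta_l,1]$, where
$\beta_l=4\alpha_l/(1+\alpha_l)^2\le1$. Hence
$\beta_lA_l^{-1}\le C_l\le A_l^{-1}$. Since
\[
\eta B_{l-1}=G_l^{-1}\begin{pmatrix}D_l^{-1}&0\\0&C_l\end{pmatrix}G_l^{-t},
\]
the matrix $B_{l-1}$ is symmetric and
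$\beta_l\widetilde A_{l-1}^{-1}\le\eta B_{l-1}\le\widetilde A_{l-1}^{-1}$.
Inverting \eqref{eqn:two} gives
$(4\eta)^{-1}A_{l-1}^{-1}\le\widetilde A_{l-1}^{-1}\le\eta A_{l-1}^{-1}$. As
$\beta_l/(4\eta^2)=\alpha_{l-1}$, we obtain \eqref{eqn:ind} on level $l-1$.

By \eqref{eqn:alpha},
\[
\alpha_{l-1}^{-1}=\eta^2\bigl(\alpha_l^{-1}+2+\alpha_l\bigr)
\le\eta^2\bigl(\alpha_l^{-1}+3\bigr).
\]
Therefore $\alpha_0^{-1}\le\eta^{2L}(1+3L)=\exp(6)(1+3L)$. Now \eqref{eqn:B0}
follows from \eqref{eqn:A0} and from \eqref{eqn:ind} with $l=0$.

Next we consider the setup. By Lemma~\ref{lm:shift}, one of the first
$\lceil\log_2(2N)\rceil$ shifts is accepted with probability at least
$1-1/(2N)$. For each shift, the occupied cubes and their index sets are found
by sorting, in $\Ot(N)$ operations. Lemma~\ref{lm:chol} is applied to at most
$2^dNL$ components that contain an element. With $\theta=(2^{d+1}N^2L)^{-1}$,
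all these calls succeed with probability at least $1-1/(2N)$.

In that event, the Laplacians $S_Q$ on level $l$ have $\Ot(n_l)$ edges in
total. For $l=0$ this holds because $\#\Eh\le(d+1)N$. For $l\ge1$ it follows
from Lemma~\ref{lm:chol}, since $\sum_Q\#I_Q\le2^dn_l$ and $S_Q=0$ when $I_Q$
is empty. The graphs of the $H_Q$ on level $l$ thus have $\Ot(n_{l-1})$
vertices and edges in total. Consequently the work on level $l$ and the number
of nonzero entries of $G_l$ are both $\Ot(n_{l-1})$. The setup therefore takes
$\Ot(N)$ operations.

Finally we consider the cycle. Apart from its two recursive calls, $B_{l-1}$
needs two triangular solves, a solve with diagonal blocks of order
$\dim\RM\le6$, and a product with $A_l$. This is $\Ot(n_{l-1})$ work. One
application of $B_0$ calls $B_l$ at most $2^l$ times. By \eqref{eqn:sizes}, its
total cost is $\Ot\bigl(\sum_l2^ln_l\bigr)=\Ot(N)$.
\end{proof}

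We return to the finite element spaces. Using the splitting \eqref{eqn:split},
define an SPD matrix $B_W$ on $W_h$ by
\[
\langle B_W^{-1}v,v\rangle
=\sum_T\mu_T\|\eps(v)\|_{0,T}^2+\langle B_0^{-1}r,r\rangle .
\]
Applying $B_W$ takes one $W$-cycle and $O(N)$ further operations. By
Lemma~\ref{lm:split} and \eqref{eqn:B0},
\begin{equation}\label{eqn:BW}
\tn{v}^2\lesssim\langle B_W^{-1}v,v\rangle\lesssim L^3\tn{v}^2
\qquad\mbox{for all }v\in W_h .
\end{equation}
The following form of the fictitious space lemma \cite{Nep,Xu} passes from
$W_h$ to a subspace.

\begin{proposition}\label{prop:fict}
Assume \eqref{eqn:BW}. Let $V\subset W_h$ be a subspace, and let $A$ be a
symmetric matrix on $V$ with $\tn{v}^2\lesssim\langle Av,v\rangle$. Let
$\Pi:W_h\to V$ be linear, with $\Pi v=v$ on $V$. Suppose that
$\langle A\Pi w,\Pi w\rangle\le K\tn{w}^2$ for all $w$ in a subspace of
codimension at most $m$ in $W_h$. Then $B=\Pi B_W\Pi^t$ is SPD, all eigenvalues
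of $BA$ are $\gtrsim L^{-3}$, and all but at most $m$ of them are $\lesssim K$.
\end{proposition}
\begin{proof}
The matrix $B$ is SPD because $\Pi$ is onto. For $v\in V$,
\[
\langle B^{-1}v,v\rangle=\min_{\Pi w=v}\langle B_W^{-1}w,w\rangle
\le\langle B_W^{-1}v,v\rangle\lesssim L^3\langle Av,v\rangle ,
\]
which is the lower bound. The eigenvalues of $BA$ are the nonzero eigenvalues
of $B_W\Pi^tA\Pi$, with the same multiplicities. The Rayleigh quotient of the
latter matrix is $\langle A\Pi w,\Pi w\rangle/\langle B_W^{-1}w,w\rangle$. By
\eqref{eqn:BW}, it is $\lesssim K$ on the given subspace. The upper bound
follows from the min-max principle.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A$ be the matrix of the CR problem \eqref{eqn:cr} on a quasi-uniform mesh
with $N$ elements, in dimension $d=2$ or $3$, with any coefficients satisfying
\eqref{eqn:lame}. Let $B=\Pi^{CR}B_W(\Pi^{CR})^t$. With probability at least
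$1-1/N$, the preconditioner $B$ is built in $\Ot(N)$ operations, each
application of it takes $\Ot(N)$ operations, and
\[
\mathcal K(BA)\lesssim(1+\Lambda)\log^3N .
\]
In that event, for every right-hand side and every $0<\tau\le1/2$, PCG reduces
the energy norm of the error by the factor $\tau$ in
\[
\Ot\bigl(\sqrt{1+\Lambda}\;N\log(1/\tau)\bigr)
\]
arithmetic operations. The constants depend only on $\varrho$ and $\gamma$.
\end{theorem}
\begin{proof}
By \eqref{eqn:equiv} and Lemma~\ref{lm:interp}, Proposition~\ref{prop:fict}
applies with $V=V_h^{CR}$, $m=0$ and $K\lesssim1+\Lambda$. This bounds the
condition number. The matrices $A$ and $\Pi^{CR}$ have $O(N)$ nonzero entries,
so the costs follow from Theorem~\ref{thm:wcycle} and \eqref{eqn:CG}.
\end{proof}

\begin{remark}
No Korn or Poincar\'e inequality on $\Omega$ or on a subdomain was used, which
is why the geometry does not enter the constants. The bound concerns the full
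condition number: there are no exceptional eigenvalues, however many floating
inclusions the coefficient has.
\end{remark}

\begin{remark}\label{rem:free}
Suppose that $\Gamma_D=\emptyset$ and that the load vanishes on $\RM$. Choose a
boundary face $e_*$ of an element $T_*$. Add the term
$\mu_{T_*}\|r_{T_*}\|_{0,e_*}^2$, with $r$ from \eqref{eqn:split}, to both the
energy and $\tn{v}^2$. The graph acquires an edge $e_*$ of weight $\mu_{T_*}$
from $T_*$ to $o$, and $x_{e_*}$ is added to $X_{T_*}$. The estimates
\eqref{eqn:equiv} and \eqref{eqn:inverse} and all the proofs above remain
valid. Testing the modified problem with a global rigid motion shows that its
solution has $r_{T_*}=0$. It therefore solves the original problem, and the
pure traction case is covered as well.
\end{remark}

\section{Other Discretizations}
\label{sec:other}
The same $W$-cycle serves three further problems. The mesh assumptions of
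Section~\ref{sec:pre} remain in force, and the constants may now depend on
$\Lambda$.

The first is the weighted symmetric interior penalty method on $W_h$, whose
quadratic form is
\[
a_h(v,v)-2\sum_{e\in\Eh}\int_e\{\sigma(v)\}n_e\cdot\jump{v},\qquad
\{\sigma\}=\frac{\mu_{T'}\sigma|_T+\mu_T\sigma|_{T'}}{\mu_T+\mu_{T'}} .
\]
Here $n_e$ points out of $T$, and $\{\sigma\}=\sigma|_T$ on $\Gamma_D$. We have
$|\{\sigma(v)\}|\le C\mu_e\sum_{T\supset e}|\eps(v|_T)|$, with $C$ depending
only on $\Lambda$. By \eqref{eqn:mue} and Young's inequality, the form is
equivalent to $\tn{v}^2$ once $\gamma$ exceeds a threshold depending only on
$\varrho$ and $\Lambda$. For such $\gamma$, Proposition~\ref{prop:fict} with
$\Pi=I$ shows that the conclusions of Theorem~\ref{thm:main} hold with $B=B_W$.

The second is the conforming method. Let $V_h\subset W_h$ consist of the fields
that are continuous on $\overline\Omega$ and vanish on $\Gamma_D$. On $V_h$ the
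form $a_h$ is the usual elastic energy. We need the quasi-monotonicity of
Dryja, Sarkis and Widlund \cite{DSW}, but only on the finest mesh and only up
to a factor.

\begin{definition}
Let $q\ge1$, let $z$ be a mesh vertex, and let $\mathcal T_z$ be the set of
elements containing $z$. We call $z$ \emph{$q$-regular} if each
$T\in\mathcal T_z$ is the first member of a chain in $\mathcal T_z$ on which
$\mu\ge\mu_T/q$, and which ends as follows.
\begin{enumerate}
\item If $z\notin\Gamma_D$, it ends at a fixed element $T_z$ that maximizes
$\mu$ over $\mathcal T_z$.
\item If $z\in\Gamma_D$, it ends at an element with a face in $\Gamma_D$ that
contains $z$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:conf}
Let $A$ be the matrix of $a_h$ on $V_h$, and suppose that all but $m$ mesh
vertices are $q$-regular. With probability at least $1-1/N$, one can build in
$\Ot(N)$ operations an SPD preconditioner $B$, applicable in $\Ot(N)$
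operations, such that all eigenvalues of $BA$ are $\gtrsim L^{-3}$ and all but
$O(m)$ of them are $\lesssim q$. For $0<\tau\le1/2$, PCG then reduces the
energy norm of the error by the factor $\tau$ in
\[
\Ot\bigl(N\,(m+\sqrt q\,\log(1/\tau))\bigr)
\]
arithmetic operations.
\end{theorem}
\begin{proof}
Define $\Pi:W_h\to V_h$ by $\Pi w(z)=w|_{T_z}(z)$ for $z\notin\Gamma_D$ and
$\Pi w(z)=0$ for $z\in\Gamma_D$. By \eqref{eqn:inverse},
\begin{equation}\label{eqn:nodal}
\tn{w-\Pi w}^2\lesssim\sum_z\sum_{T\in\mathcal T_z}
\mu_T\bigl|w|_T(z)-\Pi w(z)\bigr|^2 .
\end{equation}
Quasi-uniformity gives $\#\mathcal T_z\lesssim1$. If $z$ is $q$-regular, then
$w|_T(z)-\Pi w(z)$ is a sum of boundedly many jumps $\pm\jump{w}(z)$, taken
along the chain and, if $z\in\Gamma_D$, across the final Dirichlet face. By
\eqref{eqn:mue}, all these faces have $\mu_e\ge\mu_T/q$. The contribution of
$z$ to \eqref{eqn:nodal} is thus
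$\lesssim q\sum_{e\ni z}\mu_e\|\jump{w}\|_{0,e}^2$.

At each remaining vertex we require $w|_T(z)=\Pi w(z)$ for all
$T\in\mathcal T_z$. These conditions define a subspace of codimension $O(m)$.
On it we have $a_h(\Pi w,\Pi w)\lesssim q\tn{w}^2$, by \eqref{eqn:equiv} and
\eqref{eqn:nodal}. The result now follows from Proposition~\ref{prop:fict},
Theorem~\ref{thm:wcycle} and \eqref{eqn:CG}.
\end{proof}

The third problem is a truss whose bars are the edges $yz$ of the mesh. With
bar stiffnesses $k_{yz}>0$, its stiffness matrix is given by
\begin{equation}\label{eqn:truss}
\langle Av,v\rangle=\sum_{yz}k_{yz}\bigl((v(y)-v(z))\cdot(y-z)\bigr)^2 .
\end{equation}
As in \cite{DS,KPSZ}, the truss is \emph{stiffly connected} if any two elements
are joined by a chain and, for each vertex $z$, any two elements of
$\mathcal T_z$ are joined by a chain in $\mathcal T_z$.

\begin{corollary}\label{cor:truss}
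Consider a stiffly connected truss on a quasi-uniform simplicial mesh with $N$
elements, in dimension $2$ or $3$. Suppose that the stiffnesses of any two bars
of the same element differ by at most a fixed factor. With probability at least
$1-1/N$, a consistent system with the matrix \eqref{eqn:truss} is solved to
relative accuracy $\tau\le1/2$ in the energy seminorm in
$\Ot(N\log(1/\tau))$ arithmetic operations. The constant depends only on
$\varrho$ and on that factor.
\end{corollary}
\begin{proof}
Identify $v$ with its piecewise affine interpolant, and let $\mu_T$ be the
largest stiffness of a bar of $T$. For each such bar,
\[
(v(y)-v(z))\cdot(y-z)=(y-z)\cdot\eps(v|_T)(y-z).
\]
By polarization, these numbers determine $\eps(v|_T)$. By shape regularity, the
sum of their squares is equivalent to $|\eps(v|_T)|^2$. Each bar lies in
boundedly many elements, so $\langle Av,v\rangle\simeq\tn{v}^2$ on $V_h$, with
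$\Gamma_D=\emptyset$.

Elements that share a face share a bar, so their values of $\mu$ are
comparable. Since $\#\mathcal T_z\lesssim1$, stiff connectivity makes every
vertex $q$-regular with a bounded $q$. We ground the problem as in
Remark~\ref{rem:free}. The proof of Theorem~\ref{thm:conf} then applies with
$m=0$, since it uses the form only through its equivalence with $\tn{v}^2$. We
start PCG from zero. The grounding term vanishes at the exact solution, so the
relative error in the original seminorm is at most that in the grounded norm.
\end{proof}

\begin{remark}
Several cases are not covered. The bounds are not uniform in the incompressible
limit $\Lambda\to\infty$. They do not extend to strongly graded meshes, where a
very small stiff face acts almost as a hinge. For conforming elements with many
hinges, Theorem~\ref{thm:conf} does not give nearly linear cost. Finally, the
results are complexity bounds in exact arithmetic. We have not optimized the
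powers of $\log N$, analyzed rounding errors, or tested the method numerically.
\end{remark}

\end{document}
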